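\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{m_proof}[1][Proof]{\noindent\textit{#1.} }{\ \hfill\rule{0.3em}{0.5em}}
\def\Pr{{\rm Pr}}
\def\E{{\rm E}}
\def\TV{{\rm TV}}
\def\KL{{\rm KL}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf On Hidden Hodges' Estimators and the Number of Simulations Needed to Certify a Risk Bound in Normal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Claims about the risk of model selection procedures often rest on simulations at a few parameter values, and Hodges' phenomenon shows that these can miss the values that matter. We determine how large a simulation study must be to exclude this. The setting is linear regression with standard normal errors, $d$ exchangeable regressors, standardized coefficients bounded by $B$, a bounded symmetric Lipschitz loss, and a black-box procedure known only to treat the regressors symmetrically. Let $B$ and the accuracy be fixed, and let the design be orthonormal, or independent normal with sample size $n$ proportional to $d$ ($d>n$ is allowed). Then certifying a nontrivial bound on the maximum risk takes
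\[
\exp\{(1/4+o(1))(\log d)^2/\log\log d\}
\]
runs of the procedure. Ordinary Monte Carlo on one list of parameter vectors, the same for all procedures, attains this number, and a Hodges-type construction shows that no adaptive scheme does better. The maximum risk is always nearly attained at a vector with at most $(1/2+o(1))\log d/\log\log d$ distinct entries, and $1/2$ is sharp. For orthonormal designs and large $d$ we also find the order of the logarithm of the cost for every $B\geq1$. The main tool is a moment inequality for shuffled normal samples.

\bigskip
\noindent\textbf{Keywords}: Hodges' estimator; maximum risk; model selection; moment matching; permutation mixture; simulation study.
\end{abstract}

\section{Introduction}

A new model selection procedure normally comes with two kinds of evidence. One is a limit theorem, such as the oracle property of SCAD (Fan and Li, 2001) or of the adaptive LASSO (Zou, 2006). The other is a simulation study, meant to show that the limit is informative at realistic sample sizes. Both examine one parameter value at a time, while the user needs good performance at a value that is unknown.

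Hodges' estimator (Le Cam, 1953) shows that the two kinds of evidence can fail together. Leeb and P\"otscher (2008) proved that sparse estimators share its unbounded scaled maximum risk, and found poor behavior of SCAD at parameter values that the original simulations had not visited. Wu and Zhou (2016) constructed Hodges' estimators that have the oracle property around an arbitrary center and perform poorly near it. They also drew a methodological conclusion: since the scenarios cannot be exhausted, a simulation may refute a general claim but cannot establish one.

This paper asks how far that conclusion is true. We regard a procedure $\delta$ as a program. A {\it run} consists of giving it a data set and reading its output. The model and the loss are known, and $R(\theta,\delta)$ denotes the risk.

\begin{definition}\label{def-cost}
Fix a parameter set $\Theta$, a class $\cal D$ of procedures and levels $\alpha_0<\alpha_1$. A certification scheme runs an unknown $\delta\in\cal D$ on data sets of its choice, which may be random, adaptive and unrelated to the model, and then accepts or rejects. It must accept
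\begin{enumerate}
\item[(1)] with probability at least $2/3$ if $\sup_{\theta\in\Theta}R(\theta,\delta)\leq\alpha_0$; and
\item[(2)] with probability at most $1/3$ if $\sup_{\theta\in\Theta}R(\theta,\delta)\geq\alpha_1$.
\end{enumerate}
The cost of certification is the least $N$ for which some scheme never uses more than $N$ runs.
\end{definition}

Earlier work related to this question falls into two groups.
\begin{enumerate}
\item[(1)] Yang, Thompson and Sklar (2022) obtain rigorous guarantees over a parameter region by simulating on a grid and bounding the change between grid points. Bachoc et al.\ (2021) and Zhao (2026) determine the cost of certified optimization of Lipschitz functions. Applied to a cube of $d$ coefficients, such methods need in the worst case a number of points exponential in $d$.
\item[(2)] Most selection procedures ignore the labels of the regressors. Such symmetric rules are the subject of compound decision theory, where the {\it best} symmetric rule is compared with the best coordinatewise rule (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009). The closest results to ours are those of Han and Niles-Weed (2024), sharpened by Liang and Han (2025). They bound the $\chi^2$ divergence between a shuffled sample and an independent sample from the corresponding mixture, and the former also compare shuffled samples that differ in one component. A bounded divergence does not make two laws close, so it does not transfer the risk of an {\it arbitrary} rule from one parameter vector to another. For finite sample spaces, see the moment-based covers of Daskalakis and Papadimitriou (2015) and the capacity theorem of Tang and Polyanskiy (2023). For independent samples from normal mixtures, moment matching is a standard route to entropy and approximation bounds (Ghosal and van der Vaart, 2001; Zhang, 2009; Wu and Yang, 2020; Ma et al., 2024).
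\end{enumerate}

We work with normal errors, standardized coefficients in $[-B,B]$, bounded Lipschitz losses and a fixed accuracy. Under the precise conditions given below, the findings are these.
\begin{enumerate}
\item[(1)] {\it The scenarios can be exhausted at quasi-polynomial cost.} For fixed $B$ and at most $s$ nonzero coefficients, one list of $\exp\{(1/4+o(1))(\log s)^2/\log\log s\}$ vectors determines the whole risk function of every symmetric procedure to the given accuracy. The design must be exchangeable, with bounded norm on $s$ columns. The length of the list does not depend on $n$ or $d$, and the procedure may be discontinuous.
\item[(2)] {\it No scheme is cheaper.} For $s=d$ and orthonormal or independent normal designs, Hodges-type estimators force the same number of runs, with the same constant $1/4$. For orthonormal designs we obtain the order of $\log N$ for all $B\geq1$, and show that without symmetry the cost is at least exponential.
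\item[(3)] {\it The worst case uses few effect sizes.} In the setting of (1) it is enough to examine vectors with at most $(1/2+o(1))\log s/\log\log s$ distinct entries. In the setting of (2), with fixed $B$, the constant $1/2$ cannot be reduced.
\end{enumerate}

Section \ref{sec-upper} presents the moment inequality and the upper bounds. Section \ref{sec-lower} defines hidden Hodges' estimators and gives the matching lower bounds. Section \ref{sec-disc} discusses consequences and limitations. The longer proofs are in the Appendix.

\section{Moments and universal benchmarks}\label{sec-upper}

\subsection{The model and the shuffled risk}

Consider
\begin{equation}\label{model}
y=X\theta+\xi,\qquad \xi\sim N(0,I_n),
\end{equation}
where the $n\times d$ matrix $X$ has a known law, possibly degenerate, and is independent of $\xi$. We think of the columns of $X$ as having length about one, so that $\theta$ is $\sqrt n$ times the usual coefficient vector. Let $S(\theta)=\{j:\theta_j\neq0\}$ and, for $3\leq s\leq d$ and $B\geq1$,
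\[
\Theta(s,B)=\{\theta\in[-B,B]^d:\ |S(\theta)|\leq s\}.
\]
A procedure is any measurable map $\delta(X,y)\in\R^d$. A loss is a measurable function $L:\R^d\times\R^d\to[0,1]$. The risk and the {\it shuffled risk} are
\[
R(\theta,\delta)=\E_\theta L(\theta,\delta(X,y))\quad\hbox{and}\quad
\bar R(\theta,\delta)={1\over d!}\sum_\Pi R(\Pi\theta,\delta),
\]
where $\Pi$ runs over the permutation matrices. Thus $\bar R$ is what a simulation measures when it places the coefficients at random positions.

We call $\delta$ {\it symmetric} if $\delta(X\Pi^\top,y)=\Pi\delta(X,y)$, and $L$ symmetric if $L(\Pi\theta,\Pi a)=L(\theta,a)$, for all $\Pi$. Apart from the breaking of ties, LASSO, SCAD, best subset selection and their cross-validated versions are symmetric. If $\delta$ and $L$ are symmetric and the columns of $X$ are exchangeable, then replacing $(X,\theta)$ by $(X\Pi^\top,\Pi\theta)$ in \eqref{model} gives
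\begin{equation}\label{RRbar}
R(\theta,\delta)=\bar R(\theta,\delta).
\end{equation}
The results of this section are stated for $\bar R$ and need no symmetry. They use two conditions, with fixed constants $\kappa\geq1$ and $\eps\in(0,1)$. Norms are Euclidean norms of vectors and operator norms of matrices.
\begin{enumerate}
\item[(C1)] $|L(\theta,a)-L(\theta',a)|\leq\kappa\|\theta-\theta'\|/\sqrt s$ for all $a$ and all $\theta,\theta'\in\R^d$ with a common support of size at most $s$.
\item[(C2)] $\Pr(\|X_S\|>\kappa)\leq\eps/4$, where $X_S$ consists of $s$ distinct columns of $X$ chosen uniformly at random.
\end{enumerate}
Condition (C1) covers the truncated squared error $\min\{1,\|a-\theta\|^2/(Ms)\}$ for any fixed $M$. It also covers every loss that depends on $\theta$ only through its support, such as the false discovery proportion and the indicator of selecting a wrong model. Condition (C2) holds for orthonormal designs. It holds for independent $N(0,1/n)$ entries, with suitable $\kappa$, if $s=O(n)$, however large $d$ is.

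\subsection{A moment inequality for shuffled samples}

For $u\in\R^m$, let $P_u$ be the law of $(u_{\pi(1)}+Z_1,\dots,u_{\pi(m)}+Z_m)$, where $\pi$ is a uniform random permutation independent of $Z\sim N(0,I_m)$. Write $\TV$ for total variation distance, and put
\[
\mu_k(u)={1\over m}\sum_{i=1}^mu_i^k,\qquad
\Delta_r(u,v)=\sum_{k\geq1}{|\mu_k(u)-\mu_k(v)|\over r^k}.
\]

\begin{theorem}\label{thm-moment}
There is an absolute constant $C_0$ such that, for all $m\geq1$, $r\geq2$ and $u,v\in[-r/2,r/2]^m$,
\begin{equation}\label{key}
\TV(P_u,P_v)\leq e^{C_0r^2}\Big\{\sqrt m\,\Delta_r(u,v)+\exp\big(-me^{-C_0r^2}\big)\Big\}.
\end{equation}
\end{theorem}

The radius $r$ is at our disposal. For bounded entries and $r^2=\log m/\log\log m$, the factor $e^{C_0r^2}$ is $m^{o(1)}$, and only the first $(1+o(1))\log m/\log\log m$ moments matter.

\subsection{Universal benchmarks}

Define $\varrho=(\log s)/B^2$ and
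\begin{equation}\label{Lambda}
\Lambda(s,B)=\left\{\begin{array}{ll}
\displaystyle{(\log s)^2\over\log(e+\varrho)}+B\Big(\log{es\over B}\Big)^{3/2}&\hbox{ if }1\leq B\leq s,\\[3mm]
\displaystyle s\log{eB\over s}&\hbox{ if }B>s.
\end{array}\right.
\end{equation}
The upper bound has three versions. In each, $C$ depends only on $\eps$ and $\kappa$.

\vskip3mm
\noindent{\bf 1. List version.}

\begin{theorem}\label{thm-list}
Suppose $\log B\leq(\log s)^{3/4}$. There are a finite set ${\cal T}\subset\Theta(s,B)$ and a map $\theta\mapsto\theta^\circ$ from $\Theta(s,B)$ to $\cal T$ such that
\begin{equation}\label{transfer}
|\bar R(\theta,\delta)-\bar R(\theta^\circ,\delta)|\leq\eps\quad\hbox{for all }\theta\in\Theta(s,B),
\end{equation}
simultaneously for all $n$, all losses and designs satisfying (C1) and (C2), and all procedures $\delta$. Moreover, $\log|{\cal T}|\leq C\Lambda(s,B)$, and
\begin{equation}\label{quarter}
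\log|{\cal T}|\leq\Big({1\over4}+o(1)\Big){(\log s)^2\over\log\varrho}\quad\hbox{as }\varrho\to\infty.
\end{equation}
\end{theorem}

In particular, $\log|{\cal T}|=O((\log s)^2)$ when $B=O(\sqrt{\log s})$.

\vskip3mm
\noindent{\bf 2. Few-values version.}

\begin{theorem}\label{thm-few}
Let $B$ be fixed and $s\to\infty$. For every $\theta\in\Theta(s,B)$ there is $\theta^\circ\in\Theta(s,B)$ with at most
\[
\Big({1\over2}+o(1)\Big){\log s\over\log\log s}
\]
distinct entries such that \eqref{transfer} holds in the same simultaneous sense. The $o(1)$ term is uniform in $\theta$ and $d$.
\end{theorem}

This is an approximate analogue, for risk functions, of the half-degree principle of Timofte (2003). That principle says that a symmetric polynomial of degree $K\geq4$ is nonnegative if it is so at all points with at most $K/2$ distinct coordinates.

\vskip3mm
\noindent{\bf 3. Monte Carlo version.}

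\begin{theorem}\label{thm-mc}
Assume (C1) and (C2), and let $B\geq1$ be arbitrary. There is a non-adaptive scheme with at most $\exp\{C\Lambda(s,B)\}$ runs that, for every $\delta$, returns a function $\hat R$ satisfying
\[
\sup_{\theta\in\Theta(s,B)}|\hat R(\theta)-\bar R(\theta,\delta)|\leq2\eps
\]
with probability at least $2/3$. As $\varrho\to\infty$, the logarithm of the number of runs obeys the bound in \eqref{quarter}.
\end{theorem}

In the range of Theorem \ref{thm-list} the scheme is ordinary Monte Carlo on $\cal T$. For larger $B$ it reweights the simulated losses.

\subsection{Two remarks}

\begin{remark}
The map $\theta\mapsto\theta^\circ$ is common to all procedures and losses, so comparisons transfer as well. If $\bar R(\cdot,\delta_1)\leq\bar R(\cdot,\delta_2)$ on $\cal T$, then $\bar R(\cdot,\delta_1)\leq\bar R(\cdot,\delta_2)+2\eps$ on all of $\Theta(s,B)$.
\end{remark}

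\begin{remark}
For fixed $B$ there is a longer list with a simple description. Take all nondecreasing vectors in $\Theta(s,B)$ whose entries are multiples of $1/s$ and take at most $j$ values, where $j$ is the bound in Theorem \ref{thm-few}. Rounding the vectors of that theorem, while keeping nonzero entries nonzero, adds $O(s^{-1/2})$ to the right side of \eqref{reduce2} below. This list therefore has accuracy $\eps+o(1)$. Its length is at most $\{(2Bs+1)(s+1)\}^j$, which is the bound \eqref{quarter} with $1$ in place of $1/4$.
\end{remark}

\section{Hidden Hodges' estimators and the cost of certification}\label{sec-lower}

In this section $s=d$ and $\Theta=[-B,B]^d$. The columns of $X$ are exchangeable, and the loss is symmetric and satisfies (C1). Let $N(d,B)$ be the cost in Definition \ref{def-cost} for the class of symmetric procedures. A lower bound is possible only if the claim to be certified can be true and can be false. We therefore fix $0<\alpha_0<\alpha_1<\alpha_2\leq1$ and call the claim {\it nontrivial} under the following condition.
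\begin{enumerate}
\item[(C3)] Some symmetric procedure $\delta_0$ has maximum risk at most $\alpha_0$ on $\Theta$, and some vector $\mathbf c$ with equal entries has $L(\theta,\mathbf c)\geq\alpha_2$ for all $\theta\in[B/2,B]^d$.
\end{enumerate}
For example, let $X^\top X=I_d$, $B\geq4$ and $L=\min\{1,\|a-\theta\|^2/(4d)\}$. Then (C3) holds with $\delta_0$ the least squares estimator, $\mathbf c=0$, $\alpha_0=1/4$ and $\alpha_2=1$. For any design and $L=\min\{1,\|a-\theta\|^2/(4B^2d)\}$, it holds with $\delta_0=0$, $\mathbf c=(-B,\dots,-B)$, $\alpha_0=1/4$ and $\alpha_2=9/16$.

\subsection{Hidden Hodges' estimators}

Hodges' estimator replaces a good estimate by a fixed center when a preliminary test accepts. We keep this form and vary the test.

\begin{definition}
For a measurable set $A$ of data sets $(X,y)$, the Hodges' estimator hidden in $A$ is
\[
\delta_A(X,y)=\mathbf c\,I\{(X,y)\in A\}+\delta_0(X,y)\,I\{(X,y)\notin A\}.
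\]
\end{definition}

We call $A$ symmetric if it is invariant under permutations of the columns of $X$. In that case $\delta_A$ is symmetric.

\begin{theorem}\label{thm-hide}
Assume (C3). Let $A_1,\dots,A_M$ be disjoint symmetric sets, and suppose that for each $a$ some $\theta^{(a)}\in[B/2,B]^d$ has $\Pr_{\theta^{(a)}}(A_a)\geq\alpha_1/\alpha_2$. Then $N(d,B)\geq M/3$. If the sets are not symmetric, the same bound holds for the class of all procedures.
\end{theorem}

\begin{m_proof}
We have $R(\theta^{(a)},\delta_{A_a})\geq\alpha_2\Pr_{\theta^{(a)}}(A_a)\geq\alpha_1$. Hence a scheme accepts each $\delta_{A_a}$ with probability at most $1/3$, and $\delta_0$ with probability at least $2/3$. Apply a scheme with at most $N$ runs to $\delta_0$. Its data sets meet at most $N$ of the $A_a$, so some $A_a$ is met with probability at most $N/M$. With the same random numbers, the scheme behaves identically on $\delta_0$ and $\delta_{A_a}$ unless that set is met. Thus $N/M\geq1/3$.
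\end{m_proof}
\vskip2mm

The argument uses only $\delta_0$ and its modifications, so it helps nothing to be told which good procedure the program is supposed to be. Also, at any prescribed parameter value some $A_a$ has probability at most $1/M$. If $M\to\infty$ and $\delta_0$ has the oracle property along a given parameter sequence, then so does a suitable sequence of these estimators.

\subsection{The cost of certification}

We consider two designs.
\begin{enumerate}
\item[(D1)] $X^\top X=I_d$, with exchangeable columns, and $B\geq1$ may depend on $d$.
\item[(D2)] $X$ has independent $N(0,1/n)$ entries, $n/d$ tends to a limit in $(0,\infty)$, and $B$ is fixed.
\end{enumerate}

\begin{theorem}\label{thm-cost}
Assume (C3) and the standing conditions of this section.
\begin{enumerate}
\item[(1)] Under (D1), for all $d\geq d_0$,
\[
c\,\Lambda(d,B)\leq\log N(d,B)\leq C\,\Lambda(d,B),
\]
where the positive constants $c,C,d_0$ depend only on $\kappa,\alpha_0,\alpha_1,\alpha_2$.
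\item[(2)] Under (D1) with $B^2=o(\log d)$, and under (D2), as $d\to\infty$,
\[
\log N(d,B)=\Big({1\over4}+o(1)\Big){(\log d)^2\over\log(B^{-2}\log d)}.
\]
\item[(3)] Under (D1), the cost for the class of all procedures is at least $e^{cd}$ for $d\geq d_0$.
\end{enumerate}
\end{theorem}

The next result shows that a study confined to fewer effect sizes than Theorem \ref{thm-few} prescribes can miss the worst case, even if it visits every vector of that kind.

\begin{theorem}\label{thm-fewlower}
Assume (C3) and either (D1) or (D2), with $B$ fixed, and let $0<\beta<1/2$. There are symmetric sets $A$ such that $\delta_A$ has maximum risk at least $\alpha_2-o(1)$, while
\[
R(\theta,\delta_A)-R(\theta,\delta_0)\to0\quad\hbox{as }d\to\infty
\]
uniformly over the $\theta\in[-B,B]^d$ with at most $\beta\log d/\log\log d$ distinct entries.
\end{theorem}

\section{Further discussions}\label{sec-disc}

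In the settings above, simulation can establish a uniform risk bound. For fixed $B$ its cost for symmetric procedures exceeds every power of $d$ but is far from exponential. We close with four points.

\bigskip
\noindent\textbf{1. Refuting and supporting a claim.}

\medskip\noindent
The asymmetry noted by Wu and Zhou (2016) now has a size. A critic who knows a bad parameter value can demonstrate it with $O((\alpha_1-\alpha_0)^{-2})$ runs, by Hoeffding's inequality. Supporting the claim takes $N(d,B)$ runs. If the unstandardized coefficients range over a fixed cube, as in the usual oracle asymptotics, then $B$ is of order $\sqrt n$. Under (D1) with $d_0\leq d\leq\sqrt n$, Theorem \ref{thm-cost} then makes $\log N$ of order $d\log(e\sqrt n/d)$. The large savings from symmetry occur when $d$ is much greater than $B$.

\bigskip
\noindent\textbf{2. Planning a simulation study.}

\medskip\noindent
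The results suggest placing the nonzero coefficients at random and varying their number and their low-order moments. Giving them all one common size is not enough in general. For a design that is not exchangeable, such as an autoregressive one, Section \ref{sec-upper} controls the average over positions and says nothing about the worst positions.

\bigskip
\noindent\textbf{3. Scope of the bounds.}

\medskip\noindent
The lower bounds concern evidence obtained by running a program. They do not say that the risk of a particular estimator with a known formula is hard to analyze. The upper bounds are for bounded losses and fixed additive accuracy. Their constants are not optimized and the $o(1)$ terms decay slowly, so they describe growth rates and are not practical budgets.

\bigskip
\noindent\textbf{4. Open questions.}
\begin{itemize}
\item[(1)] Under (D1) with $B=b\sqrt{\log d}$, does $\log N/(\log d)^2$ converge, and to what function of $b$?
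\item[(2)] What is the exact cost when $s$ is much smaller than $d$? Theorem \ref{thm-mc} applies, but the zero coefficients may mask weak signals and lower the cost further.
\end{itemize}

\appendix
\section{Appendix: Proofs of the theorems}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The positive constants $C$ and $c$ may change from line to line. They are absolute in Section \ref{app-moment}, and later may depend on the quantities held fixed in the theorem being proved. Put $l=\log s$, so that $\varrho=l/B^2\leq l$.

\subsection{Proof of Theorem \ref{thm-moment}}\label{app-moment}

The first two steps adapt the representation of permanents by complex normal variables used by Han and Niles-Weed (2024), and the idea of bounding eigenvalues by partitioning the parameter set from Liang and Han (2025). The third step compares the two vectors.

\medskip
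\begin{m_proof}
{\it Step 1: a representation.} Let $q=m^{-1}\sum_i\phi(\cdot-u_i)$, let $\cal H$ be the real Hilbert space $L^2(q\,dx)$, and for complex $t$ put $g_t=\phi(\cdot-t)/q-1$. Then $\int g_tq=0$ and $\sum_ig_{u_i}=0$. Since
\[
q(x)\geq\phi(x)e^{-r|x|/2-r^2/8}\quad\hbox{and}\quad|\phi(x-t)|\leq\phi(x)e^{|t||x|+|t|^2/2},
\]
the map $t\mapsto g_t$ into the complexification of $\cal H$ is entire, with $\|g_t\|\leq e^{Cr^2}$ for $|t|\leq2r$. By Cauchy's estimate,
\begin{equation}\label{taylor}
g_t=\sum_{k\geq0}g^{(k)}t^k,\qquad g^{(k)}\in{\cal H},\quad g^{(k)}\perp1,\quad\|g^{(k)}\|\leq e^{Cr^2}(2r)^{-k}.
\end{equation}
Let $\zeta(g)$, $g\in\cal H$, be a circular complex Gaussian process, linear in $g$, with $\E\zeta(g)\overline{\zeta(h)}=\langle g,h\rangle$. Define
\[
z=\zeta(1),\qquad W(t)=\sum_{k\geq0}\zeta(g^{(k)})t^k,\qquad W_*=\sum_{k\geq0}|\zeta(g^{(k)})|r^k.
\]
The function $W$ is independent of $z$, almost surely analytic on $|t|<2r$, and bounded by $W_*$ on $|t|\leq r$. For real $t\in[-r,r]$ we have $W(t)=\zeta(g_t)$, so $\sum_iW(u_i)=0$. By \eqref{taylor}, $W_*\leq e^{Cr^2}\sum_k2^{-k-1}|\zeta_k|$ for some standard complex normal variables $\zeta_k$. Since $\E e^{|\zeta_k|^2/2}=2$, Jensen's inequality gives
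\begin{equation}\label{subg}
\E\exp(W_*^2/V)\leq2\quad\hbox{with }V=e^{Cr^2}.
\end{equation}

The density of $P_u$ relative to $q^{\otimes m}$ is the average over permutations $\pi$ of $\bigotimes_i(1+g_{u_{\pi(i)}})$, and likewise for $P_v$. The inner product of these densities is $1/m!$ times the permanent of the matrix $(\langle1+g_{u_i},1+g_{v_j}\rangle)_{ij}$. By Wick's formula this permanent equals $\E F_u\overline{F_v}$, where $F_u=\prod_i(z+W(u_i))$ and $F_v=\prod_i(z+W(v_i))$. The same holds for the pairs $(u,u)$ and $(v,v)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{wick}
4\,\TV(P_u,P_v)^2\leq\E|F_u-F_v|^2/m!.
\end{equation}

{\it Step 2: an exponential moment.} Let $A=m^{-1}\sum_i|W(u_i)|^2$. We show that there is $\gamma\in[e^{-Cr^2},1]$ with
\begin{equation}\label{expmom}
\E\exp(A+\gamma W_*^2)\leq e^{Cr^2}.
\end{equation}
Let $G=m^{-1}(\langle1+g_{u_i},1+g_{u_j}\rangle)_{ij}$. If $U$ is uniform on $\{1,\dots,m\}$ and $Y=u_U+Z_1$, then for $f\in\R^m$,
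\[
m^{-1}f^\top Gf=\E\{\E(f_U\mid Y)\}^2.
\]
So $G$ has eigenvalues $1=\lambda_0\geq\lambda_1\geq\dots\geq\lambda_{m-1}\geq0$, and the constant vector belongs to $\lambda_0$. The covariance matrix of $(W(u_i)/\sqrt m)_i$ is $G-m^{-1}{\bf11}^\top$. Hence $A$ is distributed as $\sum_{k\geq1}\lambda_kE_k$ with independent standard exponential $E_k$. Taking traces,
\begin{equation}\label{trace}
\sum_{k\geq1}\lambda_k={1\over m}\sum_i\|g_{u_i}\|^2\leq\int\max_i\phi(x-u_i)\,dx-1\leq r.
\end{equation}

Split $[-r/2,r/2]$ into $k$ equal intervals. The infimum of $\phi(x-t)$ over $t$ in one interval has integral $p_k=2\Phi(-r/(2k))$ in $x$. Suppose that, for each interval, the $f_i$ with $u_i$ in that interval sum to zero. Then for any function $h$ the sum of $(f_i-h(x))^2$ over those indices is at least the sum of $f_i^2$, and so
\[
\E\{f_U-h(Y)\}^2={1\over m}\sum_i\int(f_i-h(x))^2\phi(x-u_i)\,dx\geq p_k\E f_U^2.
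\]
Take $h(Y)=\E(f_U\mid Y)$. At most $k$ linear constraints were placed on $f$, so the Courant--Fischer theorem gives $1-\lambda_k\geq p_k$. Thus $-\log(1-\lambda_k)\leq Cr^2/k^2$ for $1\leq k\leq r$. For $k>r$ we have $\lambda_k\leq1-2\Phi(-1/2)<1/2$, so $-\log(1-\lambda_k)\leq2\lambda_k$. With \eqref{trace}, this gives $\prod_{k\geq1}(1-\lambda_k)^{-1}\leq e^{Cr^2}$.

Since $p_1\leq1-\lambda_k$, we have $1-(1+p_1)\lambda_k\geq(1-\lambda_k)^2$, and therefore $\E e^{(1+p_1)A}\leq e^{Cr^2}$. H\"older's inequality with exponents $1+p_1$ and $(1+p_1)/p_1$, together with \eqref{subg}, proves \eqref{expmom} for $\gamma=p_1/(2V)$.

{\it Step 3: comparison of the products.} Write $\Delta=\Delta_r(u,v)$. We may assume $\sqrt m\Delta\leq\gamma/4$, since otherwise the right side of \eqref{key} exceeds one for large $C_0$. For $h$ analytic on a neighborhood of $|t|\leq r$, Cauchy's estimate gives
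\begin{equation}\label{cauchy}
\Big|{1\over m}\sum_i\{h(u_i)-h(v_i)\}\Big|\leq\Delta\sup_{|t|\leq r}|h(t)|.
\end{equation}
Apply this to $W(t)$ and to $W(t)\overline{W(\bar t)}$. With $a=|z|^2$ and $A_*=A+\gamma W_*^2/2$, we obtain
\begin{align*}
{1\over m}\sum_i|z+W(v_i)|^2&\leq a+2\sqrt a\,\Delta W_*+A+\Delta W_*^2\\
&\leq(1+1/m)a+A+(m\Delta^2+\Delta)W_*^2\leq(1+1/m)(a+A_*).
\end{align*}
The corresponding average for $u$ equals $a+A$. The inequality of arithmetic and geometric means yields
\begin{equation}\label{amgm}
\max(|F_u|^2,|F_v|^2)\leq e\,(a+A_*)^m.
\end{equation}
As $a$ is standard exponential and independent of $W$, for $0<x\leq\infty$,
\begin{equation}\label{gamma}
{1\over m!}\E\big[(a+A_*)^mI(a<x)\mid W\big]=e^{A_*}\int_{A_*}^{A_*+x}{t^me^{-t}\over m!}\,dt\leq e^{A_*}.
\end{equation}
We split the right side of \eqref{wick} over three events.

On $\{W_*^2\leq m/16,\ a\geq m/4\}$ we have $|W/z|\leq1/2$ on $|t|\leq r$. So $h=\log(1+W/z)$ is analytic there and bounded by $4W_*/\sqrt m$. Now $F_u=z^m\exp\sum_ih(u_i)$, and likewise for $v$. By \eqref{cauchy} and the inequality $|e^w-e^{w'}|\leq|w-w'|\max(|e^w|,|e^{w'}|)$,
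\[
|F_u-F_v|\leq4\sqrt m\,\Delta W_*\max(|F_u|,|F_v|).
\]
By \eqref{amgm}, \eqref{gamma} and \eqref{expmom}, this event contributes at most
\[
16e\,m\Delta^2\,\E[W_*^2e^{A_*}]\leq16e\,m\Delta^2\,(2/\gamma)\,\E e^{A+\gamma W_*^2}\leq e^{Cr^2}m\Delta^2.
\]
The event $\{W_*^2>m/16\}$ contributes at most
\[
4e\,\E[e^{A_*}I(W_*^2>m/16)]\leq e^{Cr^2}e^{-\gamma m/32}.
\]
On the remaining event, $a<m/4$ and $A_*\leq2W_*^2\leq m/8$. The integral in \eqref{gamma} with $x=m/4$ is then at most $\int_0^{m/2}t^me^{-t}dt/m!\leq e^{m/2}2^{-m}\leq e^{-m/6}$. This event contributes at most $e^{Cr^2}e^{-m/6}$. Adding the three bounds and taking square roots proves \eqref{key}.
\end{m_proof}

\subsection{Proof of Theorem \ref{thm-list}}\label{app-list}

\begin{m_proof}
{\it Step 1: reduction to shuffled samples.} Put $\sigma=\eps/(8\kappa)$ and $b=B/\sigma$, and fix $1\leq m\leq s$. Let $J$ be a uniform random injection of $\{1,\dots,m\}$ into $\{1,\dots,d\}$. Let $X_J$ have the columns of $X$ indexed by $J(1),\dots,J(m)$. For $v\in\R^m$, let $v^J\in\R^d$ have $v_i$ at position $J(i)$ and zeros elsewhere. By (C2), the event ${\cal E}=\{\|X_J\|\leq\kappa\}$ has probability at least $1-\eps/4$. On $\cal E$ we may draw $\xi'\sim N(0,I_n-\sigma^2X_JX_J^\top)$. Define
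\begin{equation}\label{f}
f(v)=\E\big[I({\cal E})\,L\big(\sigma v^J,\delta(X,\sigma X_Jv+\xi')\big)\big].
\end{equation}
This function takes values in $[0,1]$, and it is symmetric because $J$ is uniform.

Let $\theta\in\Theta(s,B)$ have nonzero entries $\sigma u_1,\dots,\sigma u_m$, and substitute $v=u+Z$ with an independent $Z\sim N(0,I_m)$. Given $(X,J)$ in $\cal E$, the vector $\sigma X_JZ+\xi'$ is $N(0,I_n)$. So the data in \eqref{f} follow \eqref{model} with parameter $\sigma u^J$, a uniform rearrangement of $\theta$. Almost surely $v^J$ and $u^J$ have the same support. By (C1), replacing $\sigma v^J$ by $\sigma u^J$ in the first argument of $L$ changes the expectation by at most $\kappa\sigma\E\|Z\|/\sqrt s\leq\eps/8$. Hence
\begin{equation}\label{reduce}
-\eps/8\leq\bar R(\theta,\delta)-\int f\,dP_u\leq3\eps/8.
\end{equation}
If $\theta'$ has nonzero entries $\sigma u'_1,\dots,\sigma u'_m$, it follows that
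\begin{equation}\label{reduce2}
|\bar R(\theta,\delta)-\bar R(\theta',\delta)|\leq\eps/2+\TV(P_u,P_{u'}).
\end{equation}

For any $b\geq1$ and $0<\eta\leq1/2$, let ${\cal N}(m,b,\eta)$ be the least number of cells in a partition of $[-b,b]^m$ such that $\TV(P_u,P_v)\leq\eta$ within each cell. Take $\eta=\eps/2$. From each cell that contains a vector without zero entries, choose one such vector, multiply it by $\sigma$ and pad it with zeros. These vectors, for all $m\leq s$, and the zero vector form a set $\cal T$ satisfying \eqref{transfer}, with
\begin{equation}\label{size}
|{\cal T}|\leq1+\sum_{m=1}^s{\cal N}(m,B/\sigma,\eps/2).
\end{equation}

{\it Step 2: a grid of moments.} Since $\TV(P_u,P_v)\leq\|u-v\|$, a partition into cubes gives
\begin{equation}\label{cubes}
\log{\cal N}(m,b,\eta)\leq m\log(1+2b\sqrt m/\eta).
\end{equation}
For a better bound, let $r\geq2b$ and $0<\tau<1$, and put
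\[
\omega=\log(r/b),\qquad H=\log(8/\tau),\qquad K=\lfloor H/\omega\rfloor.
\]
On $[-b,b]^m$, the terms of $\Delta_r$ with $k>K$ sum to at most $4e^{-\omega(K+1)}\leq\tau/2$. For $1\leq k\leq K$, the range of $\mu_k/r^k$ has length at most $2e^{-\omega k}$. It can be cut into at most $2Ke^{H-\omega k}$ intervals of length at most $\tau/(2K)$. This partitions $[-b,b]^m$ into cells within which $\Delta_r\leq\tau$. The logarithm of their number is at most
\begin{equation}\label{grid}
\sum_{k=1}^K\{H-\omega k+\log(2K)\}\leq{H\over\omega}\Big\{{H\over2}+\log(3H)\Big\}.
\end{equation}
By Theorem \ref{thm-moment}, there is an absolute constant $C_1$ such that \eqref{grid} bounds $\log{\cal N}(m,b,\eta)$ whenever
\begin{equation}\label{full}
m\geq e^{C_1r^2}\log(1/\eta)\quad\hbox{and}\quad\tau=\eta e^{-C_0r^2}/(2\sqrt m).
\end{equation}

{\it Step 3: wide intervals.} We claim that for all $m\geq1$, $b\geq1$ and $\eta\leq1/2$,
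\begin{equation}\label{wide}
\log{\cal N}(m,b,\eta)\leq C\big\{\log^2(3m)+b\log^{3/2}(3m)+b\log^2(b/\eta)\big\}.
\end{equation}
We may assume that $b$ is a power of two. Put $D=\log(b/\eta)$. First record how many entries of $u$ lie in each of the $b$ consecutive intervals of length two that partition $[-b,b]$. There are at most $(m+1)^b$ records. Call an interval of half-length $w$ {\it full} if it contains at least $e^{4C_1w^2}D$ entries. Starting from $[-b,b]$, bisect every interval that is not full and has $w>1$. The record determines the terminal intervals. There are at most $b$ of them, and their half-lengths sum to $b$.

In each terminal interval, partition the possible sorted subvectors at accuracy $\eta/b$. A draw from $P_u$ is obtained by joining independent draws for these subvectors and shuffling. So the product partition has accuracy $\eta$. Total variation is unchanged by a common translation, so Step 2 applies to each interval. The logarithm of the number of cells for one interval is bounded as follows.

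A terminal interval that is not full has $w=1$ and at most $CD$ entries, and \eqref{cubes} gives the bound $CD^2$. A full interval with $m'$ entries has $w^2\leq C\log(3m)$ and satisfies \eqref{full} with $r=2w$ and accuracy $\eta/b$. Then \eqref{grid} gives the bound $C(w^2+\log m'+D)^2$. If the interval is $[-b,b]$ itself, this is at most $C\{\log^2(3m)+D^2\}$. Otherwise its parent is not full, so $\log m'\leq16C_1w^2+D$, and the bound is at most
\[
C(w^4+D^2)\leq C\{w\log^{3/2}(3m)+D^2\}.
\]
Summing over the terminal intervals proves \eqref{wide}.

{\it Step 4: conclusion.} Return to $b=B/\sigma$ and $\eta=\eps/2$. Since $\log B\leq l^{3/4}$, we have $\log^2(b/\eta)\leq Cl^{3/2}$ and $l\leq C\log(es/B)$. So \eqref{size} and \eqref{wide} give $\log|{\cal T}|\leq C(l^2+Bl^{3/2})$. This is at most $C\Lambda(s,B)$ on any bounded range of $\varrho$.

Now let $\varrho\to\infty$ and take $r^2=l/\log\varrho$. Then $r\geq2b$ eventually, and $\omega=(1/2+o(1))\log\varrho$. For the $m\leq s$ that satisfy \eqref{full} we have $H\leq(1/2+o(1))l$, so \eqref{grid} is at most $(1/4+o(1))l^2/\log\varrho$. For the other $m$ we have $\log(3m)\leq Cl/\log\varrho$, and \eqref{wide} gives
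\[
\log{\cal N}(m,b,\eta)\leq C\Big({l^2\over\log^2\varrho}+{l^2\over\sqrt\varrho}\Big)=o\Big({l^2\over\log\varrho}\Big).
\]
With \eqref{size} this proves \eqref{quarter}, and hence also the bound $C\Lambda(s,B)$ for large $\varrho$.
\end{m_proof}

\subsection{Proof of Theorem \ref{thm-few}}

\begin{m_proof}
Keep the notation of Section \ref{app-list}, with $\eta=\eps/2$ and $b$ fixed. If the number $m$ of nonzero entries is below a sufficiently large constant, take $\theta^\circ=\theta$. Otherwise let $r^2=\log m/\log\log m$. Then \eqref{full} holds with $\tau=m^{-1/2-o(1)}$, and $K=(1+o(1))\log m/\log\log m$ as $m\to\infty$.

Gauss quadrature gives a probability measure on $[-b,b]$ with at most $\lfloor K/2\rfloor+1$ atoms whose first $K$ moments are $\mu_1(u),\dots,\mu_K(u)$. Round its distribution function down to multiples of $1/m$. The result is the empirical distribution of some $u'\in[-b,b]^m$, and the $k$th moment has changed by at most $2b^k/m$. Hence $\Delta_r(u,u')\leq\tau/2+2/m<\tau$. If one atom is zero, move it slightly, keeping this inequality. Theorem \ref{thm-moment} gives $\TV(P_u,P_{u'})\leq\eps/2$, and \eqref{reduce2} gives \eqref{transfer}. The bound on the number of values follows because $m\leq s$ and $\log m/\log\log m$ eventually increases to infinity.
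\end{m_proof}

\subsection{Proof of Theorem \ref{thm-mc}}

For large $B$ we combine three familiar devices: the chain rule as used in finite de Finetti theorems (Gavalakis and Kontoyiannis, 2021), mixing over a net (Yang and Barron, 1999), and importance sampling with a sample size governed by the Kullback--Leibler divergence $\KL$ (Chatterjee and Diaconis, 2018).

\medskip
\begin{m_proof}
If $\log B\leq l^{3/4}$, simulate each member of $\cal T$ at random positions $\lceil\log(6|{\cal T}|)/(2\eps^2)\rceil$ times. Let $\hat R(\theta)$ be the average loss at $\theta^\circ$. Hoeffding's inequality and Theorem \ref{thm-list} give both assertions. From now on let $\log B>l^{3/4}$, so that $l^2\leq Cb$ for $b=B/\sigma$.

{\it Step 1: a short interval.} Let $u\in[-w,w]^m$, with $w\geq1$ and $r=2w$, and write $q_u$ for the mixture $q$ of Section \ref{app-moment}. Given $\pi(1),\dots,\pi(i-1)$ and the earlier observations, the $i$th observation under $P_u$ follows the normal mixture over the $j=m-i+1$ remaining entries. These form a uniform random subset. Since $\sum_ig_{u_i}=0$, the expected $\chi^2$ divergence of that mixture from $q_u$ is at most $(jm)^{-1}\sum_i\|g_{u_i}\|^2\leq r/j$, by \eqref{trace}. The chain rule, convexity and $\KL\leq\chi^2$ give $\KL(P_u\,\|\,q_u^{\otimes m})\leq r\log(em)$.

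Each coordinate of $P_u$ has density $q_u$. So for $v\in[-w,w]^m$, using \eqref{taylor} with $q_v$ in place of $q$,
\[
\KL(P_u\,\|\,q_v^{\otimes m})=\KL(P_u\,\|\,q_u^{\otimes m})+m\KL(q_u\,\|\,q_v)\leq r\log(em)+me^{C_2r^2}\Delta_r(u,v)^2
\]
for an absolute constant $C_2$. Take one $v$ from each cell counted in \eqref{grid}, with $\tau=e^{-C_2r^2}/\sqrt m$. The average $Q_{m,w}$ of the laws $q_v^{\otimes m}$ satisfies
\[
\KL(P_u\,\|\,Q_{m,w})\leq C(w^2+\log m)^2\quad\hbox{for all }u\in[-w,w]^m.
\]

{\it Step 2: the whole interval.} Put $D=\log(e+s/b)$ and cover $[-b,b]$ by $k=\lceil b/\sqrt D\rceil\leq Cb/\sqrt D$ consecutive intervals of half-length $w=\sqrt D$. For $1\leq m\leq s$, define a law $Q_m$ on $\R^m$ as follows. Choose counts $m_1+\dots+m_k=m$ uniformly, draw independently from the translates of $Q_{m_j,w}$ to the intervals, and shuffle. For $u\in[-b,b]^m$ with counts $m_j$, the data processing inequality gives
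\[
\KL(P_u\,\|\,Q_m)\leq\log\binom{s+k}{s}+C\sum_{j:\,m_j\geq1}(D+\log m_j)^2.
\]
If $b\leq s$, then $\log(e+s/k)\leq CD$. By concavity of $x\mapsto\log^2(e+x)$, the right side is then at most $CkD^2\leq CbD^{3/2}$. If $b>s$, then $D\leq2$, the sum is at most $Cs$, and the first term is at most $Cs\log(eb/s)$. In both cases the divergence is at most $H_*=C\Lambda(s,B)$.

{\it Step 3: reweighting.} Let $\psi_u=dP_u/dQ_m$ and $\Psi=\exp\{2(H_*+1)/\eps\}$. Since $\int(\log\psi_u)_+\,dP_u\leq H_*+1$, Markov's inequality gives $P_u(\psi_u>\Psi)\leq\eps/2$. Draw $v$ from $Q_m$. With at most one run of $\delta$, simulate the random variable inside the expectation in \eqref{f}, and multiply it by $\min\{\psi_u(v),\Psi\}$. The product lies in $[0,\Psi]$, and its mean is within $\eps/2$ of $\int f\,dP_u$. The same run serves all $u$.

Take one $u$ from each cube in \eqref{cubes}, with $\eta=\eps/2$, and average over $C\Psi^2s\log(sb)$ repetitions for each $m$. The zero vector is simulated directly. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all these averages are within $\eps/2$ of their means. Assign to each $\theta$ the average for its cube. By \eqref{reduce} the error is at most $3\eps/8+3\eps/2<2\eps$. The logarithm of the number of runs is at most $C\Lambda(s,B)$.
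\end{m_proof}

\subsection{Proof of Theorem \ref{thm-cost}}\label{app-cost}

\begin{m_proof}
For the upper bounds, apply Theorem \ref{thm-mc} and \eqref{RRbar} with $\eps=(\alpha_1-\alpha_0)/5$, and accept if $\sup\hat R\leq\alpha_0+2\eps$. Condition (C2) holds under (D1). Under (D2) it holds for large $d$ after enlarging $\kappa$, because $\Pr(\|X\|>2+\sqrt{d/n})\to0$.

For the lower bounds we construct sets as in Theorem \ref{thm-hide}, with probabilities tending to one as $d\to\infty$, uniformly in $B$ under (D1). Put $Y=X^\top y$ and ${\cal I}=[B/2,B]$. Under (D1), $Y\sim N(\theta,I_d)$.

{\it Step 1: estimating polynomial averages.} Let $f_0=1,f_1,f_2,\dots$ be the Legendre polynomials, orthonormal for the uniform law on $\cal I$. They satisfy $|f_j|\leq\sqrt{2j+1}$ on $\cal I$. Laplace's integral representation gives
\begin{equation}\label{legendre}
|f_j(t)|\leq\{C(1+|t|/B)\}^j\quad\hbox{for complex }t.
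\end{equation}
Put $\bar f_j(\theta)=d^{-1}\sum_if_j(\theta_i)$. Let $K\to\infty$ with $K\leq l$, and for a sufficiently large constant $C_3$ define
\[
\omega=\log\{C_3(1+\sqrt\varrho)\},\qquad\tau_j=Ke^{\omega j}/\sqrt d.
\]
We construct statistics $T_j$, invariant under permutations of the columns, such that
\begin{equation}\label{T}
\inf_{\theta\in[-B,B]^d}\Pr_\theta\big(|T_j-\bar f_j(\theta)|\leq\tau_j\hbox{ for }1\leq j\leq K\big)\to1.
\end{equation}

Under (D1), let $h_j(x)=\E f_j(x+{\rm i}Z_2)$, a real polynomial, and $T_j=d^{-1}\sum_ih_j(Y_i)$. The variable $Z_1+{\rm i}Z_2$ is rotation invariant, so $\E h_j(t+Z_1)=f_j(t)$. Also $\E|Z_1+{\rm i}Z_2|^{2j}=2^jj!\leq(2j)^j$. By \eqref{legendre} and Minkowski's inequality, for $|t|\leq B$ and $1\leq j\leq l$,
\[
\E h_j(t+Z_1)^2\leq\{C(1+\sqrt j/B)\}^{2j}\leq e^{2\omega j}.
\]
By Chebyshev's inequality the event in \eqref{T} fails with probability at most $1/K$.

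Under (D2), put $\nu=1+\|\theta\|^2/n\leq C$, $\hat\nu=\|y\|^2/n$ and $\chi=\hat\nu/\nu$. Conditioning each row of $X$ on its response shows that
\[
Y\mid y\ \sim\ N\big(\chi\theta,\ \hat\nu\{I_d-\theta\theta^\top/(n\nu)\}\big).
\]
The matrix in braces is at most $I_d$ and has determinant $1/\nu$. So this law is bounded by $\sqrt\nu$ times the law $N(\chi\theta,\hat\nu I_d)$. Since $n\chi$ is chi-square with $n$ degrees of freedom, $|\chi-1|\leq\sqrt{K/d}$ except with probability at most $2d/(nK)$. Condition on such a $y$. Define $T_j$ as before, now with $h_j(x)=\E f_j(x+{\rm i}\sqrt{\hat\nu}Z_2)$, the expectation being over $Z_2$ only. Under $N(\chi\theta,\hat\nu I_d)$, the preceding calculation shows that $T_j$ has mean $\bar f_j(\chi\theta)$ and variance at most $e^{2\omega j}/d$. By \eqref{legendre} and Cauchy's estimate, $|\bar f_j(\chi\theta)-\bar f_j(\theta)|\leq C^j|\chi-1|\leq\tau_j/2$. The conditional failure probability is therefore at most $4\sqrt\nu/K$. This proves \eqref{T} for both designs.

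{\it Step 2: sets defined by moments.} Consider the vectors $a\in\R^K$ with $a_j\in5\tau_j\mathbb Z$ and $|a_j|\leq1/(2K^{3/2})$. Since $|f_j|\leq2\sqrt K$ on $\cal I$, the function $1+\sum_ja_jf_j$ is a probability density relative to the uniform law on $\cal I$. Draw $d$ independent entries from it. Then $\bar f_j$ has mean $a_j$ and variance at most $(2j+1)/d\leq e^{2\omega j}/d$. By Chebyshev's inequality, some $\theta^{(a)}\in{\cal I}^d$ has $|\bar f_j(\theta^{(a)})-a_j|\leq\tau_j$ for all $j\leq K$. The sets
\begin{equation}\label{Aa}
A_a=\{|T_j-a_j|\leq2\tau_j\hbox{ for }1\leq j\leq K\}
\end{equation}
are symmetric and disjoint, and $\Pr_{\theta^{(a)}}(A_a)\to1$ uniformly by \eqref{T}. With $K=\lfloor l/(2\omega)\rfloor$, their number $M$ satisfies
\[
\log M\geq\sum_{j=1}^K\Big\{{l\over2}-\omega j-\log(10K^{5/2})\Big\}=(1-o(1)){l^2\over8\omega}.
\]
If $\varrho\to\infty$, then $\omega=(1/2+o(1))\log\varrho$, which proves part (2). In general we obtain $\log N(d,B)\geq cl^2/\log(e+\varrho)$. The remaining steps assume (D1).

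{\it Step 3: sets defined by oscillations.} Let $B'=\min(B,d)$, $b=B'/4$ and $D=\log(ed/B')$. Note that $b\sqrt D\to\infty$ uniformly in $B$. Now put $K=\lfloor b\sqrt D/(2\pi)\rfloor$ and $\omega=\pi K/b\leq\sqrt D/2$. Split $[B/2,B/2+2b]\subset\cal I$ into $K$ intervals of length $2\pi/\omega$. For $a\in[-1,1]^K$, define a probability density by
\[
p_a(t)=\{1+a_j\sin(\omega(t-B/2))\}/(2b)\quad\hbox{on the $j$th interval},
\]
and zero elsewhere. Let $q_a=p_a*\phi\leq1/b$. The difference $h=p_a-p_{a'}$ is continuous and piecewise smooth on $\R$, with $\|h\|_2^2=\|a-a'\|^2/(4bK)$ and $\|h'\|_2=\omega\|h\|_2$. Plancherel's identity and Jensen's inequality give
\[
\|h*\phi\|_2^2\geq\|h\|_2^2\exp(-\|h'\|_2^2/\|h\|_2^2)\geq e^{-D/4}\|h\|_2^2.
\]
A ball of radius $x\sqrt K$ in $\R^K$ has volume at most $(x\sqrt{2\pi e})^K$. Hence $[-1,1]^K$ contains at least $e^{KD/8}$ points at mutual distances at least $e^{-D/8}\sqrt K/3$. For two of them,
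\[
\int(\sqrt{q_a}-\sqrt{q_{a'}})^2\geq{b\over4}\|q_a-q_{a'}\|_2^2\geq{e^{-D/2}\over144}.
\]
Since $de^{-D/2}=B'e^{D/2-1}$, it follows that $(\int\sqrt{q_aq_{a'}})^d\leq\exp(-cB'D^{3/2})$.

Keep $M=\lfloor\exp(c'B'D^{3/2})\rfloor$ of these points, with $c'>0$ small. Let $A_a$ be the set on which $a$ maximizes $\prod_iq_a(Y_i)$ among them, with ties broken in a fixed order. These sets are symmetric and disjoint. If the entries of $\theta$ are drawn independently from $p_a$, the $Y_i$ are independent with density $q_a$. Then $A_a$ fails with probability at most $\sum_{a'\neq a}(\int\sqrt{q_aq_{a'}})^d\to0$, and some fixed $\theta^{(a)}\in{\cal I}^d$ does at least as well. Thus $\log N(d,B)\geq cB'D^{3/2}$. With Step 2, this proves part (1) for $B\leq512d$.

{\it Step 4: separated coefficients.} For $B>512d$, let $k=\lfloor\sqrt{B/(2d)}\rfloor\geq16$. Place $dk$ sites in $\cal I$ at mutual distances at least $k$, and divide them into $d$ groups of size $k$. A word $a\in\{1,\dots,k\}^d$ selects one site from each group and so defines $\theta^{(a)}$. A greedy choice gives at least $k^d/(2^dk^{d/2})=(k/4)^{d/2}$ words, any two of which differ in at least $d/2$ places.

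Call a site occupied if some $Y_i$ is at distance less than $k/2$ from it. Let $A_a$ be the symmetric event that more than $3d/4$ sites of $a$ are occupied. At most $d$ sites are occupied, and two words share at most $d/2$ sites, so these events are disjoint. The law of large numbers gives $\Pr_{\theta^{(a)}}(A_a)\to1$. Hence $\log N(d,B)\geq cd\log(eB/d)$, which completes part (1).

{\it Step 5: no symmetry.} By the Gilbert--Varshamov bound, $\{B/2,B\}^d$ contains $M=\lfloor e^{d/200}\rfloor$ vectors, any two of which differ in at least $d/4$ places. Their mutual distances are at least $\sqrt d/4$. Let $A_a$ be the event that $\theta^{(a)}$ is the unique one nearest to $Y$. Under $\theta^{(a)}$ it fails with probability at most $Me^{-d/128}\to0$. The last assertion of Theorem \ref{thm-hide} gives part (3).
\end{m_proof}

\subsection{Proof of Theorem \ref{thm-fewlower}}

\begin{m_proof}
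Use Steps 1 and 2 of Section \ref{app-cost} with $K=2\lfloor\beta l/\log l\rfloor$, and let $A$ be the set \eqref{Aa} with $a=0$. Then $R(\theta^{(0)},\delta_A)\geq\alpha_2-o(1)$. Since $\omega=(1/2+o(1))\log l$, we have $\tau_j\leq d^{\beta-1/2+o(1)}$ for all $j\leq K$.

Suppose that $\theta$ has distinct entries $t_1,\dots,t_k$ with $k\leq K/2$. Expand
\[
p(t)=\prod_{i=1}^k(t-t_i)^2=\sum_{j=0}^Kc_jf_j(t).
\]
Since $p\geq0$, we have $c_0>0$ and $|c_j|\leq c_0\sup_{\cal I}|f_j|\leq2\sqrt K\,c_0$. Since $p$ vanishes at every entry of $\theta$, we also have $c_0+\sum_{j\geq1}c_j\bar f_j(\theta)=0$. So some $j\geq1$ has $|\bar f_j(\theta)|\geq1/(2K^{3/2})$, which exceeds $3\tau_j$ for large $d$. By \eqref{T}, $\Pr_\theta(A)\to0$ uniformly over such $\theta$. Finally, $|R(\theta,\delta_A)-R(\theta,\delta_0)|\leq\Pr_\theta(A)$.
\end{m_proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}\small
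\item Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. {\it Advances in Neural Information Processing Systems} 34.
\item Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. {\it Ann. Appl. Probab.} 28, 1099--1135.
\item Daskalakis, C. and Papadimitriou, C. (2015). Sparse covers for sums of indicators. {\it Probab. Theory Related Fields} 162, 679--705.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} 96, 1348--1360.
\item Gavalakis, L. and Kontoyiannis, I. (2021). An information-theoretic proof of a finite de Finetti theorem. {\it Electron. Commun. Probab.} 26.
\item Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Ann. Statist.} 29, 1233--1263.
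\item Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. {\it IMS Lecture Notes Monogr. Ser.} 57, 266--275.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. {\it Ann. Math. Statist.} 26, 37--51.
\item Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. {\it Univ. California Publ. Statist.} 1, 277--330.
\item Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. {\it J. Econometrics} 142, 201--211.
\item Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. Preprint.
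\item Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. Preprint.
\item Tang, J. and Polyanskiy, Y. (2023). Capacity of noisy permutation channels. {\it IEEE Trans. Inform. Theory} 69, 4145--4162.
\item Timofte, V. (2003). On the positivity of symmetric polynomial functions. Part I: General results. {\it J. Math. Anal. Appl.} 284, 174--190.
\item Wu, X. and Zhou, X. (2016). On Hodges' superefficiency and merits of oracle property in model selection. arXiv:1608.03081.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\it Ann. Statist.} 48, 1981--2007.
\item Yang, J., Thompson, T. B. and Sklar, M. (2022). Guarantees for comprehensive simulation assessment of statistical methods. arXiv:2212.10042.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. {\it Ann. Statist.} 27, 1564--1599.
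\item Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. {\it Statist. Sinica} 19, 1297--1318.
\item Zhao, R. (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
\item Zou, H. (2006). The adaptive lasso and its oracle properties. {\it J. Amer. Statist. Assoc.} 101, 1418--1429.
\end{list}

\end{document}
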